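# THE MINIMAX EXPONENT FOR A CENTRE OF SYMMETRY IN A NEIGHBOURHOOD OF INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

A location parameter is observed in stationary noise whose law is unchanged by a change of sign. The strong mixing coefficient at one lag is at most $a$, and the coefficients need not tend to zero. A fraction $\varepsilon>0$ of the errors may be arbitrarily large, where $4a+\varepsilon<1$. The best accuracy that can be guaranteed with probability bounded away from zero is shown to be $n^{-(1/2-2a)+o(1)}$. Fractionally integrated Gaussian noise is least favourable. One estimator and one confidence interval, which use neither $a$ nor $\varepsilon$, attain this exponent. In a range that includes all small $a$, they also attain the exact limiting minimax error probability at every smaller positive exponent. For a fixed symmetric ergodic noise that probability tends to zero. When $a>0$, no estimator that ignores the order of the data is uniformly consistent at confidence level $2/3$.

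*AMS subject classifications.* Primary 62G35; Secondary 62M10, 60G10.

*Key words and phrases.* Robust estimation, dependent observations, strong mixing coefficient, long memory, asymptotic minimaxity.

## 1. Introduction and optimal rate of convergence

Huber [9] found the estimator of location that is best in the worst case over a neighbourhood of the normal distribution, for independent observations. Portnoy [14, 15] asked for the corresponding answer when independence holds only approximately. He obtained it, to first order in the correlation, for moving averages of fixed order. He also pointed out that weak dependence can be costly when it extends over many lags. The present paper measures that cost over a full neighbourhood of independence, with no model for the dependence and no expansion in its size.

We observe
$$X_i=\theta+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $Z=(Z_i)_{i\in\mathbb Z}$ is real and strictly stationary. As in [14], the noise is *symmetric*: the sequences $Z$ and $-Z$ have the same law. Distance from independence is measured by the strong mixing coefficient (see [4])
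$$\alpha(g)=\sup\{|P(A\cap B)-P(A)P(B)|: A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge g)\}.$$
It is nonincreasing in $g$ and lies in $[0,\frac14]$. For $g\ge1$ and $b>0$, let $\mathscr P=\mathscr P(a,g,\varepsilon,b)$ be the class of all symmetric stationary laws with
$$\alpha(g)\le a,\qquad P\{|Z_0|>b\}\le\varepsilon . \tag{1.2}$$
The second condition fixes a scale and allows gross errors. No moments, densities, ergodicity or decay of $\alpha$ are assumed.

Section 2 shows that (1.2) limits the fluctuation of averages on most time scales. Section 3 derives the minimax theorem from this fact. Section 4 treats estimators based on the empirical distribution and states the conclusions. A Gaussian computation is left to the appendix.

The estimator applies a $\psi$-function on every time scale. Let $K$ be the least odd integer not below $\max(3,\log\log n)$. Put $m_\ell=K^\ell$, and let $L$ be the largest integer with $m_L\le n/3$. Set
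$$\gamma=1/\log K,\qquad J=\lceil L(\log K)^{-1/2}\rceil,\qquad \delta=\exp\{-(\log K)^{3/4}\},$$
and $\psi(x)=|x|^\gamma\operatorname{sgn}x$. Relabel the sample so that its middle observation has index $0$. Define
$$F_0(i;t)=\frac{X_i-t}{1+|X_i-t|},\qquad A_\ell(i;t)=\frac1{m_\ell}\sum_{|j-i|<m_\ell/2}F_{\ell-1}(j;t),\qquad F_\ell=\psi(A_\ell). \tag{1.3}$$
Then $A_\ell(i;t)$ involves only observations within distance $m_\ell$ of $i$.

Let $M(t)$ be the median of the $J$ numbers $A_\ell(0;t)$, $L-J<\ell\le L$. It is continuous and decreases strictly from $1$ to $-1$. The estimator $\hat\theta_n$ and the interval $I_n$ are given by
$$M(\hat\theta_n)=0,\qquad I_n=\{t:|M(t)|\le\delta\}. \tag{1.4}$$
They are translation equivariant and use none of $a,g,\varepsilon,b$. Write
$$E_n(s)=\{\theta\in I_n\subset[\theta-n^{-s},\theta+n^{-s}]\}.$$
On this event the interval covers $\theta$, and $|\hat\theta_n-\theta|\le n^{-s}$.

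**THEOREM 1.1.** *Let $a\ge0$, $\varepsilon>0$ and $4a+\varepsilon<1$. Put*
$$\kappa=\tfrac12-2a,\qquad p_a=\tfrac12\big(1-\sqrt{1-4a}\big).$$

(i) *For $0<s<\kappa$,*
$$\limsup_{n\to\infty}\ \sup_{\theta,\,P\in\mathscr P}P\{E_n(s)^c\}\le4a+\varepsilon .$$
*If $4a+\varepsilon<1-p_a$, the right side can be replaced by $p_a$.*

(ii) *Let $T_n$ be any estimators, and let $R_n=\sup_{\theta,\,P\in\mathscr P}P\{|T_n-\theta|>r_n\}$. If $r_n=o(n^{-\kappa})$, then $R_n\to1$. If $r_n\to0$, then $\liminf R_n\ge p_a$.*

Thus the minimax exponent is $\kappa$. When $4a+\varepsilon<1-p_a$, the minimax probability of an error larger than $n^{-s}$ tends to $p_a$ for $0<s<\kappa$, and to $1$ for $s>\kappa$. For example, if $a=.05$ and $\varepsilon\le.5$, the exponent is $.4$ and the limiting error probability is about $.053$.

For a fixed ergodic noise there is no loss of confidence.

**THEOREM 1.2.** *Let $Z$ be symmetric, stationary and ergodic, and let $\alpha_\infty=\lim_{g\to\infty}\alpha(g)$. Then $P\{E_n(s)\}\to1$ for $0<s<\frac12-2\alpha_\infty$.*

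Earlier work restricts the dependence much more. Gastwirth and Rubin [6] studied particular estimators under short memory. Moustakides and Thomas [13] and Zamar [17] obtained minimax results for memoryless detectors and $M$-estimators under summable bounds on the dependence. Adenstedt [1] treated linear estimators under long memory, and Beran [2] treated $M$-estimators for Gaussian and related long-memory processes. Lovas and Tukora [11] give bounds for the median of means under polynomial and exponential strong mixing. We know of no earlier polynomial rate under (1.2) alone.

Several tools below are borrowed. For Gaussian sequences, Kolmogorov and Rozanov [10] related $\alpha$ to the angle between past and future, and Helson and Szegő [8] related that angle to the spectrum. Section 2 carries this chain of reasoning over to non-Gaussian noise. It uses rounding by a random hyperplane, familiar from Grothendieck's inequality and from [7]. A related covariance inequality for vector-valued mixing variables appears in [5]. Iterating a robust summary goes back at least to the remedian [16], which was designed to save storage.

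## 2. The basic inequality for averages on many scales

In this section $K\ge\max(3,g)$ is any odd integer, $L\ge1$ is arbitrary, and $m_\ell=K^\ell$. For $1\le\ell\le L$ let
$$F_\ell(i)=f_\ell(Z_{i-m_\ell},\dots,Z_{i+m_\ell}),$$
where $f_\ell$ is measurable, $f_\ell(-z)=-f_\ell(z)$ and $|f_\ell|\le1$. The variables $F_\ell(i;\theta)$ of (1.3) have this form. Put
$$S=\frac1L\sum_{\ell=1}^L\Big(\frac1{m_{\ell+1}}\sum_{|i|<m_{\ell+1}/2}F_\ell(i)\Big)^2 . \tag{2.1}$$

**THEOREM 2.1.** *Let $Z$ be symmetric and stationary with $\alpha(g)\le a$, and let $0<\beta<1-4a$. There is $C=C(a,\beta)$ such that*
$$P\{S>CK^{-\beta}\}\le4a+CK^4L^{-1/4}.$$

**REMARK.** Condition (1.2) forces a fair bit computed from the past and a fair bit computed from the future to disagree with probability at least $\frac12-2a$. The proof shows that a large $S$ would produce bits that agree too often. This is how the exponent $\kappa$ arises.

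Three lemmas are needed. Define
$$W_\ell(k)=\frac1{m_\ell}\sum_{|i-km_\ell|<m_\ell/2}F_\ell(i),\qquad c(j,k)=\frac1L\sum_{\ell=1}^LW_\ell(j)W_\ell(k).$$
The first lemma says that $c$, an average over scales within one realization, is close to a stationary covariance.

**LEMMA 2.2.** *There is a random positive measure $\mu$ on $[-\pi,\pi]$, of mass at most one, such that for all integers $j,k$,*
$$E\Big|c(j,k)-\int\cos((j-k)\omega)\,d\mu\Big|\le7(1+|j|+|k|)L^{-1/4}.$$

**PROOF.** Let $\tau$ be the shift. Fix $j\le k$, and put
$$B_\ell=W_\ell(j)W_\ell(k),\qquad \Delta_\ell=B_\ell-B_\ell\circ\tau^{m_\ell}.$$
A shift by $u$ changes $W_\ell(k)$ by at most $2|u|/m_\ell$. It therefore changes $\Delta_\ell$ by at most $8|u|/m_\ell$. For $\ell<\ell'$, stationarity gives
$$|E\Delta_\ell\Delta_{\ell'}|=|E\,B_\ell\,(\Delta_{\ell'}-\Delta_{\ell'}\circ\tau^{-m_\ell})|\le8K^{\ell-\ell'}.$$
Since $|\Delta_\ell|\le2$, we have $E(\sum\Delta_\ell)^2\le4L+16L/(K-1)\le12L$. Hence
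$$E|c(j,k)-c(j+1,k+1)|\le(12/L)^{1/2}. \tag{2.2}$$

Take $N=\lceil L^{1/4}\rceil$ and
$$d\mu=\frac1{LN}\sum_{\ell=1}^L\Big|\sum_{u=1}^NW_\ell(u)e^{iu\omega}\Big|^2\frac{d\omega}{2\pi}.$$
Its mass is at most one. With $v=k-j$,
$$\int\cos(v\omega)\,d\mu=\frac1N\sum_{u=1}^{N-v}c(u,u+v),$$
the sum being empty if $v\ge N$. Each term is reached from $c(j,k)$ by at most $N+|j|$ steps of the form (2.2). Since $|c|\le1$, the expectation in the lemma is at most $(N+|j|)(12/L)^{1/2}+v/N$. This gives the stated bound. ∎

Let $\mathscr A=\sigma(Z_i,i<-g/2)$ and $\mathscr B=\sigma(Z_i,i>g/2)$. Call a function of $Z$ *odd* if it changes sign with $Z$.

**LEMMA 2.3.** *Let $0<\beta<1$. There are odd random vectors $U,V$ in $\mathbb R^L$, measurable for $\mathscr A$ and $\mathscr B$ respectively, and a random variable $e\ge0$, such that*
$$\big||U|^2-|V|^2\big|\le e,\qquad \langle U,V\rangle\ge\cos(\beta\pi/2)\,|U||V|-16-e, \tag{2.3}$$
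$$S\le3K^{-\beta}|U|^2+e,\qquad |U\circ\tau-U|\le3L^{-1/2}. \tag{2.4}$$
*Here $Ee\le CK^3L^{-1/4}$, with $C$ an absolute constant.*

**PROOF.** Put $q=1-1/K$ and
$$h(z)=(1-qz)^{-\beta/2}=\sum_{k\ge0}h_kz^k ,$$
so that $0<h_k\le q^k$. Define
$$U_\ell=L^{-1/2}\sum_{k\ge0}h_kW_\ell(-2-k),\qquad V_\ell=L^{-1/2}\sum_{k\ge0}h_kW_\ell(2+k).$$
These are odd. The variable $W_\ell(k)$ involves only $Z_i$ with $|i-km_\ell|<3m_\ell/2$, and $m_\ell\ge g$. This gives the measurability. Also $|U_\ell\circ\tau-U_\ell|\le2KL^{-1/2}/m_\ell$, which gives the second part of (2.4).

Write $z=e^{i\omega}$, $Y=\int|h|^2d\mu$ and $Q(z)=K^{-1}\sum_{|k|<K/2}z^k$. The inner average in (2.1) equals $K^{-1}\sum_{|k|<K/2}W_\ell(k)$. By Lemma 2.2, the four quantities
$$|U|^2-Y,\qquad |V|^2-Y,\qquad \langle U,V\rangle-\int\operatorname{Re}(z^4h^2)\,d\mu,\qquad S-\int|Q|^2d\mu$$
have expected absolute values $O(K^3L^{-1/4})$. Let $e$ be three times the sum of their absolute values.

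Since $\operatorname{Re}(1-qz)>0$, we have $|\arg h^2|\le\beta\pi/2$. Since $|1-z|\le2|1-qz|$,
$$|z^4-1||h|^2\le8|1-qz|^{1-\beta}\le16 .$$
Thus $\operatorname{Re}(z^4h^2)\ge\cos(\beta\pi/2)|h|^2-16$. Integrating, and using $|U||V|\le\frac12(|U|^2+|V|^2)$, gives (2.3).

Finally, $|Q|\le\min\{1,2/(K|1-z|)\}$ and $K|1-qz|\le1+K|1-z|$. Hence $K|1-qz||Q|\le3$, and
$$|Q|^2\le|Q|^\beta\le3K^{-\beta}|h|^2 .$$
This gives the first part of (2.4). ∎

The next lemma is stated for a sequence of triples, because Theorem 1.2 needs that form.

**LEMMA 2.4.** *Under the hypotheses of Theorem 2.1 there are constants $\lambda,C$, depending only on $a,\beta$, with the following property. Let $(U^j,V^j,e_j)$, $j=1,2,\dots$, be a finite or infinite sequence of triples satisfying (2.3), with $U^j$ odd and $\mathscr A$-measurable and $V^j$ odd and $\mathscr B$-measurable. The dimension may depend on $j$. Put $\eta=\sum Ee_j$. Then for some $x\in[\lambda,\lambda+1]$,*
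$$P\big\{1_{\{|U^j|^2>x\}}\ne1_{\{|V^j|^2>x\}}\ \text{for some } j\big\}\le\eta, \tag{2.5}$$
$$P\{|U^j|^2>x\ \text{for some } j\}\le4a+C\eta . \tag{2.6}$$

**PROOF.** Choose $\beta'$ with $\beta<\beta'<1-4a$, and then $\lambda$ with
$$\cos(\beta\pi/2)-17/\lambda\ge\cos(\beta'\pi/2).$$
By (2.3), the integral over $x\in[\lambda,\lambda+1]$ of the probability in (2.5) is at most $\eta$. Fix an $x$ for which (2.5) holds, and let $p$ be the probability in (2.6).

Let $G^j$ be standard normal vectors independent of $Z$. Set $\xi=\operatorname{sgn}\langle G^j,U^j\rangle$ for the first $j$ with $|U^j|^2>x$, and set $\xi=1$ if there is no such $j$. Define $\zeta$ in the same way from the $V^j$, using the same $G^j$.

Condition first on $G=(G^j)$. Symmetry of $Z$ and oddness of the $U^j$ give $E(\xi\mid G)=1-p$. Likewise $E(\zeta\mid G)\le1-p+\eta$, by (2.5). An $\mathscr A$-measurable and a $\mathscr B$-measurable variable, both bounded by one, have covariance at most $4\alpha(g)$. Therefore
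$$E\xi\zeta\le4a+(1-p)^2+\eta . \tag{2.7}$$

Now condition on $Z$. Outside an event of probability at most $2\eta$, the indicators in (2.5) all agree and every $e_j\le1$. Off that event there are two cases. If no norm crosses the threshold, then $\xi\zeta=1$. Otherwise the same $j$ is selected on both sides, and by (2.3) the angle $\varphi$ between $U^j$ and $V^j$ is at most $\beta'\pi/2$. A random hyperplane separates two vectors with probability $\varphi/\pi$, so
$$E(\xi\zeta\mid Z)=1-2\varphi/\pi\ge1-\beta'.$$
It follows that
$$E\xi\zeta\ge1-\beta'p-4\eta . \tag{2.8}$$

Combining (2.7) and (2.8) gives
$$(p-4a)(1-p)+(1-4a-\beta')\,p\le5\eta .$$
So either $p\le4a$ or $p\le5\eta/(1-4a-\beta')$. ∎

**PROOF OF THEOREM 2.1.** Apply Lemma 2.4 to the single triple of Lemma 2.3. By (2.4), $S\le(3\lambda+4)K^{-\beta}$ unless $|U|^2>x$ or $e>K^{-\beta}$. Now use (2.6) and Markov's inequality. ∎

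## 3. Asymptotic minimaxity

We return to the values of $K$ and $L$ in Section 1. Then $K\to\infty$ and $K^4L^{-1/4}\to0$. In the upper bounds we take $\theta=0$ and $F_\ell(i)=F_\ell(i;0)$, computed from the whole sequence $Z$. Thus $S=L^{-1}\sum_{\ell=2}^{L+1}A_\ell(0;0)^2$.

Two features of $\psi$ matter. Near zero it is steep, so a scale on which the average is small magnifies a change in $t$. On all of $[-1,1]$ its slope is at least $\gamma$, so a scale on which the average is large cannot erase what the earlier scales have gained.

**LEMMA 3.1.** *Fix $0<2s<\beta<1$ and $C_0,b<\infty$. Let*
$$H_n=\{S\le C_0K^{-\beta}\}\cap\Big\{\min_{|i|<K/2}|Z_i|\le b\Big\}.$$
*Then $P\{H_n\setminus E_n(s)\}\to0$, uniformly over all stationary laws.*

**PROOF.** Fix $\sigma$ with $s<\sigma<\beta/2$, and put $r=n^{-s}$. Call a level $\ell\in\{1,\dots,L\}$ *good* if $|A_\ell(0;0)|\le K^{-\sigma}$. On $H_n$, the number of other levels is at most
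$$1+C_0LK^{2\sigma-\beta}=o(J).$$

Consider the positive increments
$$d_\ell(i)=F_\ell(i;-r)-F_\ell(i;0),\qquad D_\ell(i)=A_\ell(i;-r)-A_\ell(i;0),$$
and write $D_\ell=D_\ell(0)$. Then $D_{\ell+1}(i)$ is the average of $d_\ell$ over the window of length $m=m_{\ell+1}$ centred at $i$. Put $w=(m+1)/2$. For $1\le i\le w$ that window contains $\{1,\dots,w\}$, so
$$\sum_{i=1}^w d_\ell(i)/D_{\ell+1}(i)\le m .$$
By stationarity, $E[d_\ell(0)/D_{\ell+1}]\le2$. Consequently
$$\Lambda=\sum_{\ell=1}^{L-1}\Big[\log\frac4\gamma+\log^+\frac{d_\ell(0)}{D_{\ell+1}}\Big]$$
has expectation at most $L\{2+\log(4\log K)\}$. So $\Lambda\le L(\log K)^{1/8}$ with probability tending to one, uniformly. We show that this inequality and $H_n$ together imply $E_n(s)$ for all large $n$.

At every level, $d_\ell(0)\ge\gamma D_\ell$. Now let $K^{-\sigma}\le x<1$, and suppose that $\ell$ is good and $D_\ell\le x$. Then $A_\ell(0;0)$ and $A_\ell(0;-r)$ both lie in $[-2x,2x]$. Since $x^\gamma\ge e^{-\sigma}>\frac12$,
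$$d_\ell(0)\ge\gamma(2x)^{\gamma-1}D_\ell\ge\frac\gamma{4x}D_\ell .$$
Let $N(u,x)$ count the good levels $\ell$ with $u\le\ell<L$ and $D_\ell\le x$. Summing the resulting lower bounds for $\log(D_{\ell+1}/D_\ell)$, and using $D_L\le2$, gives
$$N(u,x)\log(1/x)\le\log(2/D_u)+\Lambda . \tag{3.1}$$

We use (3.1) twice. On $H_n$ we have $D_1\ge r/\{K(2+b)^2\}$. Also $\log n=(1+o(1))L\log K$. Hence
$$N(1,K^{-\sigma})\le(s/\sigma+o(1))L .$$
There are $(1-o(1))L$ good levels not exceeding $L-J$. So $D_u>K^{-\sigma}$ for some $u\le L-J$.

For large $n$ we have $K^{-\sigma}\le\delta<\frac12$. With this $u$ and $x=2\delta$, (3.1) gives
$$N(u,2\delta)=O\big(L(\log K)^{-5/8}\big)=o(J).$$
Thus all but $o(J)$ of the top $J$ levels are good and have $D_\ell>2\delta$. At these levels $|A_\ell(0;0)|\le\delta$ and $A_\ell(0;-r)>\delta$. Therefore $|M(0)|\le\delta$ and $M(-r)>\delta$.

The same argument applied to $-Z$, for which $H_n$ is the same event, gives $M(r)<-\delta$ outside a further event of uniformly small probability. Monotonicity of $M$ completes the proof. ∎

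**PROOF OF THEOREM 1.1 (i).** Choose $\beta$ with $2s<\beta<1-4a$. Take $U,V,e$ from Lemma 2.3 and $x$ from Lemma 2.4. All $o(1)$ terms below are uniform over $\mathscr P$.

Let $\pi_k=P\{|Z_i|>b\text{ for }1\le i\le k\}$. This sequence is nonincreasing, and $\pi_1\le\varepsilon$. The number of integers $k=5^jg$, $j\ge0$, with $4k<K$ tends to infinity. So one of them has $\pi_k-\pi_{5k}=o(1)$. For this $k$ put
$$\Gamma^-=\{|Z_i|>b\text{ for }-2k\le i<-k\},\qquad \Gamma^+=\{|Z_i|>b\text{ for }k<i\le2k\}.$$
Each has probability $\pi_k$, and their intersection has probability at least $\pi_{5k}$. Define
$$A=\{|U|^2>x\}\cup\Gamma^-\in\mathscr A,\qquad B=\{|V|^2>x\}\cup\Gamma^+\in\mathscr B .$$

By (2.4), the event $A^c\cap\{e\le K^{-\beta}\}$ is contained in $H_n$, with $C_0=3\lambda+4$. Lemma 3.1 and (2.6) now give
$$P\{E_n(s)^c\}\le P(A)+o(1)\le4a+\varepsilon+o(1).$$

By (2.5) and the choice of $k$, $P(A\triangle B)=o(1)$. The definition of $\alpha$ then gives
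$$P(A)\{1-P(A)\}\le a+o(1).$$
The roots of $p(1-p)=a$ are $p_a$ and $1-p_a$. If $4a+\varepsilon<1-p_a$, it follows that $P(A)\le p_a+o(1)$. ∎

**PROOF OF THEOREM 1.2.** Choose $g$ and $\beta$ so that $2s<\beta<1-4a$, where $a=\alpha(g)$. It suffices to show that every subsequence of sample sizes has a further subsequence along which $P\{E_n(s)\}\to1$.

Choose the further subsequence $n_j$ so sparse that the triples $(U^j,V^j,e_j)$ of Lemma 2.3 have $4a+C\sum Ee_j<1$. By (2.6), $\limsup_j|U^j|^2\le\lambda+1$ with positive probability. By (2.4), $\limsup_j|U^j|$ is shift invariant. Ergodicity therefore makes the bound hold almost surely.

The first part of (2.4) now gives $P\{S\le(3\lambda+7)K^{-\beta}\}\to1$ along $n_j$. By Lemma 3.1,
$$\limsup_jP\{E_{n_j}(s)^c\}\le P\{|Z_0|>b\}$$
for every $b$. Let $b\to\infty$. ∎

The lower bounds all rest on one standard observation.

**LEMMA 3.2.** *Let $\Omega_0$ be an event of probability $w$ that does not involve $\theta$. Suppose that, given $\Omega_0$, the data used by an estimator $T$ arise as follows: $u$ is drawn from a fixed density bounded by $c$, and the data are then drawn from a distribution depending only on $\theta+u$. Then*
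$$\sup_\theta P\{|T-\theta|>r\}\ge w(1-2cr).$$

**PROOF.** Let $\theta$ be uniform on $[-R,R]$, and condition on $\Omega_0$. The pair $(\theta,\theta+u)$ has density at most $c/(2R)$, and $T$ is independent of $\theta$ given $\theta+u$. Hence
$$P\{|T-\theta|\le r\mid\Omega_0\}\le2cr(1+R^{-1/2})+P\{|u|>R^{1/2}\mid\Omega_0\}.$$
Let $R\to\infty$. ∎

**PROOF OF THEOREM 1.1 (ii).** Put $d=2a$. Let $Z$ be centred Gaussian with spectral density $f(\omega)=c_0|1-e^{i\omega}|^{-2d}$ relative to $d\omega/2\pi$. By Lemma A.1, $\alpha(1)\le a$. So its law belongs to $\mathscr P$ when $c_0$ is small.

Let $\Sigma$ be the covariance matrix of $\mathbf Z=(Z_1,\dots,Z_n)'$, and put $\mathcal I_n=\mathbf 1'\Sigma^{-1}\mathbf 1$. By the Cauchy–Schwarz inequality in the frequency domain,
$$\mathcal I_n=\sup_{y\ne0}\frac{(y'\mathbf 1)^2}{y'\Sigma y}\le\int_{-\pi}^{\pi}\Big|\sum_{k=1}^ne^{ik\omega}\Big|^2\frac{d\omega}{2\pi f(\omega)}=O(n^{1-2d})=O(n^{2\kappa}).$$
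The variable $u=\mathbf 1'\Sigma^{-1}\mathbf Z/\mathcal I_n$ is $\mathcal N(0,1/\mathcal I_n)$ and is independent of $\mathbf Z-u\mathbf 1$. Lemma 3.2 applies with $w=1$ and gives $R_n\ge1-O(r_nn^\kappa)$. This proves the first assertion.

For the second, let all $Z_i$ equal $0$ with probability $1-p_a$. Otherwise let them all equal one variable $u$, uniform on $[-b,b]$. Every event then has probability at most $p_a$ or at least $1-p_a$. By Cauchy–Schwarz, $\alpha(1)\le p_a(1-p_a)=a$. So this law is in $\mathscr P$, and Lemma 3.2 gives $R_n\ge p_a(1-r_n/b)$. ∎

The Gaussian noise just used is ergodic. Its lower bound and Theorem 1.2 together force $\alpha_\infty=a$. Hence the exponent in Theorem 1.2 cannot be improved for any value of $\alpha_\infty$ below $\frac14$.

## 4. Comparison with estimators based on the empirical distribution

The estimators compared in [14] are functions of the empirical distribution. The estimator (1.4) uses the order of the observations. This is unavoidable, however small the neighbourhood.

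**THEOREM 4.1.** *Let $a>0$ and $\varepsilon>0$. If each $T_n$ is invariant under permutations of the observations and $r_n\to0$, then*
$$\liminf_{n\to\infty}\ \sup_{\theta,\,P\in\mathscr P}P\{|T_n-\theta|>r_n\}\ge1/\mathrm e .$$

**PROOF.** We place Huber's device of imitating a shift by contamination [9] inside long patches. Fix $0<\eta\le\min(a,\frac14)$ and let $f(x)=\frac12\exp(-|x|)$. For $|u|\le\eta$,
$$f_u(x)=\{f(x-u)-(1-\eta)f(x)\}/\eta$$
is a probability density bounded by $3f$, and $f_{-u}(x)=f_u(-x)$.

Let each integer independently be the left end of a patch of consecutive integers with probability $1/n$. Give the patches independent binomial $(n,\eta)$ lengths and independent marks $u$, uniform on $[-\eta,\eta]$. Given the patches, let the $Z_i$ be independent. Their density is $f$ at an uncovered site. At a covered site it is $f_u$, where $u$ is the mark of the most recently started patch covering that site.

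This noise is stationary and symmetric. The probability that a patch starting at or before $0$ reaches $1$ is at most $\eta$. If we ignore all patches starting at or before $0$, we obtain a version of $(Z_i)_{i\ge1}$ that is independent of the past and differs from the original with probability at most $\eta$. So $\alpha(1)\le\eta\le a$. The marginal density is at most $3f$. After multiplication by a constant depending only on $\varepsilon$ and $b$, the law therefore lies in $\mathscr P$. That constant can be absorbed into $r_n$.

Let $\Omega_0$ be the event that exactly one patch starts in $(-2\eta n,n]$, and that it starts in $[1,(1-2\eta)n]$. Then
$$P(\Omega_0)\to(1-2\eta)\exp(-1-2\eta).$$
Given $\Omega_0$, with probability tending to one, all patches starting in $(-n,n]$ have length at most $2\eta n$. In that case the sample contains one whole patch and meets no other.

Thus, up to $o(1)$ in total variation, the unordered noise values consist of a binomial $(n,\eta)$ number of draws from $f_u$, with the rest drawn from $f$. This is the law of an unordered independent sample from
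$$\eta f_u+(1-\eta)f=f(\cdot-u).$$
The corresponding law of the unordered data depends only on $\theta+u$. By Lemma 3.2, the lower limit in the theorem is at least $(1-2\eta)\exp(-1-2\eta)$. Let $\eta\to0$. ∎

For symmetric stationary noise with $\varepsilon>0$ and $4a+\varepsilon<1$, the results may be summarized as follows.

(1) Dependence of size $a$ lowers the minimax exponent by exactly $2a$. Gross errors and nonlinear dependence cost nothing in the exponent beyond what Gaussian long memory already costs.

(2) The size of the dependence need not be known or estimated, either for the point estimate or for the confidence interval.

(3) When $a>0$, the mean, the median, trimmed means and $M$-estimators all have asymptotic worst-case error probability at least $1/\mathrm e$, at any accuracy tending to zero. For (1.4), at any accuracy $n^{-s}$ with $0<s<\kappa$, that probability is $a+O(a^2)$ as $a\to0$.

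(4) The theorems determine exponents only. The factor $n^{o(1)}$ is left open, as is the exact limiting error probability when $4a+\varepsilon\ge1-p_a$. The constants in (1.3) were chosen to make the proofs short, and no claim is made about moderate samples.

## APPENDIX

We use the following theorem of Borell [3]; see [12] for the two-set form. Let $\xi,\xi'$ be jointly normal vectors in $\mathbb R^k$, each standard, with cross-covariance $\rho I$, where $0\le\rho<1$. If $P\{\xi\in A\}=\Phi(x)$ and $P\{\xi'\in B\}=\Phi(y)$, then
$$P\{\xi\in A,\ \xi'\in B\}\le P\{\xi_1\le x,\ \xi_1'\le y\}. \tag{A.1}$$
The lemma below combines this with the argument of Helson and Szegő [8].

**LEMMA A.1.** *Let $0\le d<\frac12$. A stationary Gaussian sequence with spectral density proportional to $|1-e^{i\omega}|^{-2d}$ has $\alpha(1)\le d/2$.*

**PROOF.** We may assume $d>0$. Put $\rho=\sin\pi d$ and $H(z)=(1-z)^{-2d}$. Then $H$ lies in the Hardy space $H^1$, and $|\arg H|\le\pi d$. The latter bound gives
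$$\big||H|-H\cos\pi d\big|\le\rho|H| .$$

Take the spectral density to be $|H|$. The covariance of a finite linear form in $Z_1,Z_2,\dots$ with one in $Z_0,Z_{-1},\dots$ equals $\int pq|H|\,d\omega/2\pi$, where $p,q$ are polynomials in $z=e^{i\omega}$ and $p(0)=0$. Since $\int pqH\,d\omega=0$,
$$\Big|\int pq|H|\,d\omega\Big|\le\rho\Big(\int|p|^2|H|\,d\omega\int|q|^2|H|\,d\omega\Big)^{1/2}.$$
So all canonical correlations $\rho_i$ between $k$ past and $k$ future observations are at most $\rho$.

In canonical coordinates the past vector can be written as $\xi$, and the future vector as
$$(\rho_i/\rho)\,\xi_i'+(1-\rho_i^2/\rho^2)^{1/2}\nu_i,\qquad i=1,\dots,k.$$
Here $(\xi,\xi')$ is as in (A.1), and $\nu$ is an independent standard normal vector. Condition on $\nu$ and apply (A.1). The derivative of the bivariate normal distribution function with respect to its correlation $r$ is the bivariate density, which is at most $\{2\pi(1-r^2)^{1/2}\}^{-1}$. Hence any events $A$ and $B$ determined by the past and future vectors satisfy
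$$P(A\cap B)-P(A)P(B)\le\int_0^\rho\frac{dr}{2\pi(1-r^2)^{1/2}}=\frac{\arcsin\rho}{2\pi}=\frac d2 .$$
Replacing $B$ by its complement gives the lower bound $-d/2$. General events are handled by approximation with events depending on finitely many coordinates. ∎
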